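# A Dichotomy for Dynamic Programming in Leader–Follower Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a leader–follower general-sum stochastic game (LF-GSSG), states are public, actions are hidden, and the leader commits to a history-dependent policy. This paper determines which ways of monitoring actions allow strong Stackelberg equilibria to be computed. Fix a rational discount factor in (0,1) and a finite family of rational channels, each turning the two players' inputs into a public signal. Consider all finite games whose transitions are driven by these channels. A *core* is a 2×2 submatrix of one signal's probabilities with nonzero determinant and at most one zero entry.

If no channel has a core, the state and one real number support an exact, contracting Bellman equation. Near-optimal policies are then computable, in polynomial time if the follower need only respond ε-optimally. If some channel has a core, no algorithm approximates the equilibrium value or returns a near-optimal policy, and the problem with ε-optimal responses is NP-hard. The boundary coincides with Kilian's criterion for a channel to implement oblivious transfer against passive adversaries.

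## 1 Introduction

Leader–follower general-sum stochastic games (LF-GSSGs) describe a planner who announces a policy to a self-interested agent. Both players see the state, but each learns about the other's actions only through their effect on it. A strong Stackelberg equilibrium (SSE) is an optimal announcement when the follower best responds and ties are broken for the leader.

Dynamic programming solves Markov decision processes (MDPs) and zero-sum stochastic games with one number per state (Shapley 1953; Puterman 1994). This fails under commitment, because the leader gains from remembering the past (Vorobeychik and Singh 2012). Dibangoye et al. (2025) ask for a reliable and scalable replacement. They give a recursion over *credible sets*, which are sets of distributions over private histories, and approach the infinite horizon by truncation. The dimension of these objects grows exponentially with the horizon. Their work leaves open when this growth can be avoided.

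The answer depends sharply on what the state reveals. Suppose a guard and an intruder each choose a site, and the public signal says whether they met. With two sites, every game built on this signal has a Bellman equation with a single continuous variable. With three sites, or with two sites and any small probability of a wrong signal, no algorithm can approximate the SSE value of such games.

Earlier computational results treat particular information structures. Commitment is polynomial in normal-form games (Conitzer and Sandholm 2006) and NP-hard in many extensive-form and stochastic settings (Letchford and Conitzer 2010; Letchford et al. 2012). Efficient exact or approximate algorithms exist for certain game trees (Bošanský et al. 2017), for turn-taking games with correlation (Zhang, Cheng, and Conitzer 2023), and for games with communication whose history is revealed after each stage (Gan et al. 2023).

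This work classifies all finite public monitoring channels with rational probabilities. To our knowledge, no such classification was known.

**Contributions.** Fix a rational discount factor and a finite family of channels. For the class of games built from that family, we prove the following dichotomy.

| | No channel has a core | Some channel has a core |
|---|---|---|
| Bellman equation over one promised value | exact | fails |
| Approximating the SSE value | computable | uncomputable |
| Finding a near-optimal leader policy | computable | uncomputable |
| Planning with ε-best responses | polynomial time | NP-hard |

The main work is in the right column. The channel is given and cannot be designed for the reduction. Our constructions use one signal and two inputs per player of an arbitrary core, with no other means of observing actions. The conclusion contrasts with discounted partially observable MDPs, whose values can always be approximated by truncation although their exact threshold problem is undecidable (Madani, Hanks, and Condon 2003).

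The left column builds on promised values (Spear and Srivastava 1987; Abreu, Pearce, and Stacchetti 1990) and on the product-structure argument of Fudenberg and Levine (1994). Kandori and Obara (2006) showed that conditioning on one's own hidden actions can help in repeated games. The core condition is due to Kilian (2000); see also Kraschewski and Müller-Quade (2011) and Maji, Prabhakaran, and Rosulek (2012). No cryptographic theorem is used in our proofs.

## 2 Background

We use the model of Dibangoye et al. (2025).

**Definition 1.** An LF-GSSG is a tuple $M=(S,A_L,A_F,p,r_L,r_F,s_0,\gamma)$. The state set $S$ and the action sets $A_L,A_F$ are finite. Under actions $(a,b)$, state $s$ moves to $s'$ with probability $p(s,a,b,s')$, and player $i\in\{L,F\}$ receives $r_i(s,a,b,s')$. Play starts at $s_0$, continues forever, and is discounted by $\gamma\in(0,1)$.

**Information structure.** A player's private history lists the states visited and that player's own actions. Rewards are not observed. A leader policy $\pi$ maps private histories to distributions over actions. A follower policy $\sigma$ maps private histories to actions. We write $v_i(\pi,\sigma)$ for the expected discounted reward of player $i$.

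**Strong Stackelberg equilibrium.** A policy $\sigma$ is an *ε-best response* to $\pi$ if $v_F(\pi,\sigma)\ge v_F(\pi,\sigma')-\varepsilon$ for all $\sigma'$. Exact best responses exist by compactness. The *value of $\pi$* is the largest $v_L(\pi,\sigma)$ over its exact best responses. Put
$$v^*_\varepsilon=\sup\{v_L(\pi,\sigma):\sigma\text{ is an }\varepsilon\text{-best response to }\pi\}.$$
The SSE value is $v^*=v^*_0$.

**Planning problems.** All inputs are rational. An algorithm *returns a policy* if it outputs a program that computes each action probability to any requested precision. With exact best responses, the tasks are to approximate $v^*$ and to return a policy whose value is close to $v^*$.

*Relaxed planning* also allows the follower a small error. Its input is a game with rewards in $[-1,1]$ and an integer $1/\varepsilon$ in unary. Its output is a rational number in $[v^*-\varepsilon,\ v^*_\varepsilon]$.

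**Limitations of truncation.** Cutting the game after many stages barely changes the payoffs of a fixed policy pair. It can still change which policy is a best response, and hence change the leader's payoff by a constant. A sound recursion must preserve incentives as well as payoffs.

> *For which monitoring structures does such a recursion exist?*

## 3 Promise Markov Decision Processes

### 3.1 Channels and Cores

**Definition 2.** A *channel* $q$ has a finite input set for each player, a finite signal set, and rational probabilities $q(y\mid i,j)$ of signal $y$ under inputs $(i,j)$. For a family $\mathcal Q$ of channels, a *$\mathcal Q$-game* is an LF-GSSG specified as follows.

- Each state has a channel from $\mathcal Q$ and assigns an input of that channel to every action. Several actions may share an input.
- The inputs of the chosen actions generate a signal.
- The next state is drawn from a lottery that depends only on the current state and the signal. At each state, different signals have lotteries with disjoint supports, so the signal is public.

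The numbers of states and actions, and the rewards, are unrestricted.

**Definition 3.** A *core* of $q$ is a $2\times2$ submatrix of some matrix $q(y\mid\cdot,\cdot)$ with nonzero determinant and at most one zero entry. A game is *core-free* if no matrix $p(s,\cdot,\cdot,s')$ has such a submatrix.

Every rational LF-GSSG is a $\mathcal Q$-game for the family of its own transition kernels. If no channel in $\mathcal Q$ has a core, every $\mathcal Q$-game is core-free.

**Example 1.** A channel has no core if it reveals either player's input, if it depends on only one input, or if it emits independent signals about the two inputs.

The meeting signal of the introduction has no core with two sites, since both of its matrices are permutation matrices. With three sites, the signal "did not meet" contains the core $\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$. With two sites and error probability $e\in(0,\frac12)$, the matrix $\left(\begin{smallmatrix}1-e&e\\e&1-e\end{smallmatrix}\right)$ is a core.

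### 3.2 Public Outcomes

**Lemma 3.1** (Proof in Appendix A). *In a core-free game, the support of each matrix $p(s,\cdot,\cdot,s')$ is a union of rectangular blocks with disjoint row sets and disjoint column sets, and each block has rank one.*

An *outcome* $z$ at $s$ consists of a next state $s_z$ and one of its blocks. Each player can identify the outcome from the next state and their own action. A policy is *public* if it depends only on the sequence of outcomes.

**Lemma 3.2** (Proof in Appendix A). *In a core-free game, every leader policy has a public counterpart that gives both players the same payoffs against every follower policy.*

### 3.3 Formal Definition

For a mixed leader action $x\in\Delta(A_L)$, write $r_i(s,x,b)$ for expected rewards and $p(z\mid s,x,b)$ for outcome probabilities. Given a number $w_z$ for each outcome, put
$$J(s,x,b,w)=r_F(s,x,b)+\gamma\sum_z p(z\mid s,x,b)\,w_z .$$
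Let $\underline u$ and $\overline u$ be the unique solutions of
$$\underline u_s=\min_x\max_b J\big(s,x,b,(\underline u_{s_z})_z\big),\qquad \overline u_s=\max_x\max_b J\big(s,x,b,(\overline u_{s_z})_z\big),$$
and let $I_s=[\underline u_s,\overline u_s]$.

**Definition 4.** The *promise MDP* has states $(s,u)$ with $u\in I_s$. An action at $(s,u)$ is a triple $(x,b,w)$ with $w_z\in I_{s_z}$ for all $z$ and
$$u=J(s,x,b,w)=\max_{b'}J(s,x,b',w).\tag{1}$$
Its Bellman operator is
$$(TV)(s,u)=\sup_{(x,b,w)\text{ as in }(1)}\Big[r_L(s,x,b)+\gamma\sum_z p(z\mid s,x,b)\,V(s_z,w_z)\Big].$$

### 3.4 Lossless Reduction

**Theorem 3.3** (Proof in Appendix A). *In a core-free game, $T$ is a $\gamma$-contraction on bounded functions. Its fixed point $V^*$ satisfies*
$$v^*=\max_{u\in I_{s_0}}V^*(s_0,u).$$
*This value is attained by policies that remember only the current state and promise.*

## 4 Theoretical Results for Arbitrary Channels

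**Theorem 4.1 (Dichotomy).** *Fix a rational $\gamma\in(0,1)$ and a finite family $\mathcal Q$ of channels. Consider the class of $\mathcal Q$-games with discount factor $\gamma$.*

1. *If no channel has a core, the reduction to the promise MDP is lossless. For every $\varepsilon>0$ one can compute $v^*$ within $\varepsilon$ and return a policy of value at least $v^*-\varepsilon$. Relaxed planning takes polynomial time.*
2. *If some channel has a core, no algorithm computes $v^*$ within $1/3$, and none returns a policy of value at least $v^*-1/3$. Relaxed planning is NP-hard.*

Part 1 follows from Theorems 3.3, 5.1 and 5.2. Part 2 follows from the next two theorems. The classification concerns classes of games: an individual game with a core, such as a zero-sum game, may still be easy.

**Theorem 4.2** (Proof in Appendix C). *Fix a channel $q$ with a core and a rational $\gamma\in(0,1)$.*

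1. *No algorithm distinguishes $\{q\}$-games with $v^*\ge1$ from those with $v^*\le0$. This holds even when everything except the follower's reward function is fixed.*
2. *No algorithm returns a policy of positive value for every $\{q\}$-game with $v^*\ge1$.*

*Proof sketch.* The leader profits only if the follower complies during a finite opening. Incentives in the opening force her to choose a hidden type, mild or harsh, and keep it forever. By deviating secretly in the opening, the follower can move his belief about the type to any of several levels. Each level makes a different test worth running, and each test enforces one linear relation between the mild type's successive action distributions. Together the tests force her to simulate a probabilistic automaton on every word. One violation, however late, makes a deviation in the opening profitable. ∎

**Theorem 4.3** (Proof in Appendix D). *Fix a channel $q$ with a core and a rational $\gamma\in(0,1)$. Relaxed planning for $\{q\}$-games is NP-hard, even when all rewards vanish after logarithmically many stages.*

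Finite-horizon SSE values are computable from the normal form (Conitzer and Sandholm 2006). Theorem 4.2 therefore has the following consequence.

**Corollary 4.4.** *If $q$ has a core, no computable choice of horizon brings the truncated SSE value within $1/3$ of $v^*$ for all $\{q\}$-games.*

In particular, the truncation bound used by Dibangoye et al. (2025), which is valid for fixed policies, does not extend to equilibrium values. Theorem 4.2 also excludes every other contracting Bellman recursion with computable iterates and error bounds, whatever its state space.

## 5 Value Iteration over Promises

Without cores, value iteration can be stopped safely. Every promise in $I_s$ can be kept, so the leader may stop optimising without disturbing earlier incentives.

**Theorem 5.1** (Proof in Appendix E). *Given a rational core-free game and $\varepsilon>0$, one can compute $v^*$ within $\varepsilon$ and return a leader policy of value at least $v^*-\varepsilon$.*

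This algorithm uses quantifier elimination, and we claim no polynomial bound for it. For relaxed planning, promises can be placed on a grid. Each backup then becomes a polynomial number of linear programs.

**Theorem 5.2** (Proof in Appendix E). *Fix a finite family $\mathcal Q$ without cores. Given a $\mathcal Q$-game with rewards in $[-1,1]$ and $\varepsilon\in(0,1]$, one can compute finite-memory policies $\pi,\sigma$ and a number $\hat v$ such that $\sigma$ is an ε-best response to $\pi$ and*
$$v^*-\varepsilon\le\hat v\le v_L(\pi,\sigma).$$
*The running time is polynomial in the input size, $1/\varepsilon$ and $1/(1-\gamma)$, with an exponent depending only on $\mathcal Q$.*

## 6 Conclusion

For discounted LF-GSSGs built from a fixed finite family of public channels, a test on $2\times2$ submatrices decides whether dynamic programming is possible. Without a core, one promised value replaces the whole credible set. With a core, no algorithm has a general ε-optimality guarantee against exact best responses. Two questions remain open: the precise complexity of relaxed planning for each channel with a core, and the classification of channels that also deliver private signals.

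## Appendix A: Promise Markov Decision Processes

**Proof of Lemma 3.1.** If three entries of a $2\times2$ submatrix are positive, its determinant vanishes, so the fourth is positive too. Hence every connected component of the bipartite support graph is complete bipartite. All $2\times2$ minors inside a component vanish, so the component has rank one. ∎

**Proof of Lemma 3.2.** By Lemma 3.1, $p(z\mid s,a,b)=f_z(a)g_z(b)$ with $f_z,g_z\ge0$. For an outcome sequence $\zeta=(z_0,\dots,z_{t-1})$, define
$$\Lambda(\zeta,a_t)=\sum_{a_0,\dots,a_{t-1}}\ \prod_{j\le t}\pi(a_j\mid h_j)\prod_{j<t}f_{z_j}(a_j),$$
where $h_j$ is the corresponding leader history. The probability of $(\zeta,a_t,b_t)$ is $\Lambda(\zeta,a_t)$ times the analogous expression for the follower. Both payoffs thus depend on $\pi$ only through $\Lambda$.

Let $\bar\pi(a\mid\zeta)$ be proportional to $\Lambda(\zeta,a)$, and arbitrary when these all vanish. Since
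$$\sum_{a'}\Lambda(\zeta z,a')=\sum_a\Lambda(\zeta,a)f_z(a),$$
induction shows that $\bar\pi$ has the same $\Lambda$ as $\pi$. ∎

**Proof of Theorem 3.3.** The continuous map $(x,w)\mapsto\max_bJ(s,x,b,w)$ has a connected domain, minimum $\underline u_s$ and maximum $\overline u_s$. So every $(s,u)$ has an action satisfying (1), and $T$ is a $\gamma$-contraction.

The action correspondence has a compact graph. Thus $T$ preserves bounded upper semicontinuous functions and attains its supremum on them. The uniform limit $V^*$ of $T^n0$ is such a function.

*Upper bound.* By Lemma 3.2 we may take $\pi$ public. A deterministic follower policy is already public, because it determines its own past actions from the states. The follower faces a discounted MDP on outcome sequences. His optimal values satisfy
$$u(\zeta)=\max_bJ\big(s,\pi(\zeta),b,(u(\zeta z))_z\big),\tag{2}$$
where $s$ is the state after $\zeta$. The supremum over $\zeta$ of the distance from $u(\zeta)$ to $I_s$ is at most $\gamma$ times itself, so $u(\zeta)\in I_s$.

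A best response $\sigma$ attains the maximum in (2) at every $\zeta$ of positive probability. There it yields an action satisfying (1). Iterating $V^*=TV^*$ along the play gives $v_L(\pi,\sigma)\le V^*(s_0,u(\varnothing))$.

*Lower bound.* Start from a maximising promise. At $(s,u)$, play a maximising triple $(x,b,w)$, and adopt promise $w_z$ after outcome $z$, on or off the path. The promises form a bounded solution of (2), so they are the follower's optimal values. The prescribed actions $b$ are therefore a best response, and the leader obtains $\max_uV^*(s_0,u)$. ∎

## Appendix B: Games Built from One Core

Fix a core with signal $y^*$. Name its inputs $0,1$ and put $\beta_{ij}=\gamma\,q(y^*\mid i,j)$. After relabelling,
$$\beta_{00},\beta_{01},\beta_{11}>0,\qquad \beta_{00}\beta_{11}>\beta_{01}\beta_{10}.\tag{3}$$
Indeed, place the zero at $(1,0)$ if there is one, and otherwise swap the columns if necessary.

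Our games use only these inputs. Any signal other than $y^*$ ends the game, by leading to a closed set of zero-reward states, one for each signal. Rewards depend only on the current state and actions. We list actions state by state; duplicating actions gives common action sets.

The *weight* $\beta_t\le\gamma$ of stage $t$ is the entry $\beta_{ij}$ for the inputs used at that stage. Let $W_t$ be the product of the weights of all earlier stages.

The *live run* of $\pi$ is obtained by drawing the lotteries and the leader's actions while setting every signal to $y^*$. Its law does not depend on the follower's policy. Multiplying probabilities along a history gives
$$v_i(\pi,\sigma)=\mathbb E\sum_tW_t\,r_{i,t},\tag{4}$$
where the expectation is over the live run and $r_{i,t}$ is the reward at stage $t$. All probabilities and expectations in Appendices C and D refer to the live run. Along it, the follower's actions depend only on the public lotteries.

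## Appendix C: Uncomputability

Let $N_*,N_0,N_1$ be rational $D\times D$ matrices. For a binary word $u=x_1\cdots x_t$, write $N_u=N_{x_1}\cdots N_{x_t}$. A probability row vector $o$ is *safe* if $oN_*=o$ and $oN_u$ is a probability vector for every word $u$.

**Proposition C.1.** *From the matrices one can compute a $\{q\}$-game with the following properties.*

- *(a) If a safe vector exists, then $v^*\ge1$.*
- *(b) If a policy $\pi$ has positive value, then a safe vector exists and can be computed to any precision from $\pi$.*

*For fixed $D$, only $r_F$ depends on the matrices.*

The last phase of the game enforces equalities through pairs of opposite tests with exit options. This adapts an idea of Ummels and Wojtczak (2011), who use separate players for the tests. Here a single follower must run all of them.

### C.1 Constants

Put $\lambda=\beta_{01}/\beta_{00}$. By (3),
$$(\beta_{01},\beta_{11})=\lambda(\beta_{00},\beta_{10})+(0,\chi)\quad\text{for some }\chi>0.\tag{5}$$
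Let $\mu_b=(\beta_{0b}+\beta_{1b})/2$ and $\rho=\mu_1/(\lambda\mu_0)$. Then $\rho>1$. Some row $e$ of $(\beta_{ij})$ has distinct entries, which we call $\beta^+>\beta^-\ge0$.

Let $k=4D$. Identify the *levels* $i=1,\dots,k$ with the triples
$$(x,z,\varsigma)\in\{0,1\}\times\{1,\dots,D\}\times\{-1,1\}.$$

Choose an integer $P\ge2$ with $\lambda\rho^P\ge1$. For $i\ge1$, let $L_i(\theta)=A_i\theta-B_i$ be the tangent to $\theta^P-1$ at $\theta=\rho^i$. Then $A_i>0$ and $B_i>1$. Put $A_0=B_0=0$ and $L_0=0$. By strict convexity there is a rational $\delta\in(0,1]$ with
$$L_c(\rho^c)-L_i(\rho^c)\ge\delta\qquad(0\le c,i\le k,\ i\ne c).\tag{6}$$

Define
$$F_c=\lambda^cL_c(\rho^c),\qquad d_c=F_c-\lambda F_{c-1}=\lambda^c\rho^{(c-1)P}(\rho^P-1).$$
The sequence $d_c$ is nondecreasing. If $1\le j_1<\dots<j_c\le k$, then $k-j_l\ge c-l$, so
$$\sum_{l=1}^c\lambda^{l-1}d_{k-j_l+1}\ \ge\ \sum_{l=1}^c\lambda^{l-1}d_{c-l+1}=F_c.\tag{7}$$
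Equality holds when the $j_l$ are the last $c$ indices.

Finally, put $n_0=\beta_{01}\beta_{00}^k$ and $n_1=\beta_{11}\mu_0^k$. For $0\le i\le k$, define $G_{j,i}=A_i/n_1$ when $j>k$, and
$$G_{j,i}=\mu_{\mathbf 1[j>k-i]}\,G_{j+1,i}\qquad(1\le j\le k).$$
Then
$$\beta_{11}G_{1,i}=\lambda^i\rho^iA_i.\tag{8}$$

### C.2 The Game

The game has four phases. At every stage one follower action is the *default*.

**Gates.** There are two stages, each with one leader action and no follower reward.

- At the first, the leader's input is $e$. The follower chooses weight $\beta^+$ (default) or $\beta^-$.
- At the second, the leader's input is $0$. The follower chooses the smaller (default) or the larger of $\beta_{00},\beta_{01}$.

**Type stage.** The leader chooses an input $\tau\in\{0,1\}$, her *type*. The follower may play the default, with input $0$, or *probe*, with input $1$. With input $b$ he receives $\tau\beta_{\tau b}$. He also has two *wagers*, which act like the default and pay an additional $\pm(2\tau-1)$.

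**Ladder.** There are $k$ stages, $j=1,\dots,k$. The leader has one *mild* action with input $0$, and two *harsh* actions with inputs $0$ and $1$. The follower chooses $(b,i)\in\{0,1\}\times\{0,\dots,k\}$, with input $b$. The default is $(0,0)$. He *climbs* when $b=1$.

**Tail.** This phase continues forever, and a public fair coin is tossed after each stage. We index its histories by the word $u$ of tosses so far. The state records the last toss, or that there has been none.

The leader has mild actions $1,\dots,D$ and one harsh action, all with input $e$. The follower's default has weight $\beta^+$ and counts as level $0$. His other actions select a level $i\ge1$ and a weight $\beta\in\{\beta^+,\beta^-\}$.

**Follower rewards in the ladder and tail.** At a stage of weight $\beta$, the follower receives
$$-(1-\beta)\,\mathbf 1[\text{leader is harsh}]+\eta\,g.$$
The *gain* $g$ is given by the following table, in which $a$ is the leader's input.

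| Follower action | Leader mild | Leader harsh |
|---|---|---|
| $(b,i)$ at ladder stage $j$ | $-b\,d_{k-j+1}/(\beta_{01}\beta_{00}^{j-1})$ | $(\mu_b-\beta_{ab})\,G_{j+1,i}$ |
| level $i$, weight $\beta$ in the tail | $(\xi f-(1-\beta)B_i)/n_0$ | $(1-\beta)A_i/n_1$ |

The *test* $f$ is zero at level $0$. At level $(x,z,\varsigma)$ and word $u$, against mild action $z'$, it is
$$f=\varsigma\Big(C-\frac\beta2N_x(z',z)\Big),\qquad
C=\begin{cases}\mathbf 1[z'=z]-N_*(z',z)&\text{if }u\text{ is empty},\\ \mathbf 1[z'=z]&\text{if }u\text{ ends in }x,\\0&\text{otherwise.}\end{cases}$$
Every default action has $g=0$. Choose positive rationals $\xi$, and then $\eta$, such that
$$\xi(\max|f|+2)\le(1-\gamma)\delta,\qquad \eta\big(\max|g|+\max_{j,i}G_{j,i}\big)<1-\gamma.\tag{9}$$

**Leader rewards.** Let
$$R=\frac{2}{\beta^+\min(\beta_{00},\beta_{01})\,\beta_{00}^{k+1}}.$$
The leader receives $R$ at the first tail stage, and $-R$ at each earlier stage where the follower does not play the default. Her other rewards are zero. No lottery precedes the tail, and $W_t$ is nonincreasing. Her payoff is therefore positive only if the follower plays the default throughout the first three phases.

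**Continuation payoffs.** Number the stages from the start of the ladder and restart the weights there, so that $W_1=1$. For a follower continuation $\sigma$, let $Z_\tau(\sigma)$ be his payoff from that point, conditional on type $\tau$. Put $X=Z_0$ and $Y=1+Z_1$. Since $\sum_tW_t(1-\beta_t)=1$ on every run,
$$X=\mathbb E\Big[\sum_tW_t\big(\eta g_t-(1-\beta_t)\mathbf 1[\text{harsh}]\big)\ \Big|\ \tau=0\Big],\tag{10}$$
$$Y=\mathbb E\Big[\sum_tW_t\big(\eta g_t+(1-\beta_t)\mathbf 1[\text{mild}]\big)\ \Big|\ \tau=1\Big].\tag{11}$$
If $\tau$ is uniform, his payoff from the type stage onwards, with input $b$ there, is
$$U_b(\sigma)=\tfrac12\big(\beta_{0b}X(\sigma)+\beta_{1b}Y(\sigma)\big).$$
By (5),
$$U_1(\sigma)=\lambda U_0(\sigma)+\tfrac\chi2\,Y(\sigma).\tag{12}$$

In the tail, let $\beta(u)$ be the weight chosen at word $u$. Put $\omega(\varnothing)=1$ and $\omega(ux)=\omega(u)\beta(u)/2$. Then
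$$\sum_u\omega(u)<\infty,\qquad \sum_u\omega(u)(1-\beta(u))=1.$$

### C.3 Proof of Proposition C.1(a)

Let $o$ be safe. The leader chooses $\tau$ uniformly. Type $1$ is always harsh, with independent uniform inputs in the ladder. Type $0$ is always mild, and at word $u$ draws her action from $o_u=oN_u$.

Fix any continuation $\sigma$. Against type $1$, ladder gains have mean zero and tail gains are nonnegative. Hence $Y(\sigma)\ge0$.

Suppose $\sigma$ climbs $c$ times and selects level $i(u)$ at word $u$. Let $\bar f(u)$ be the mean of the test under $o_u$. The expected weight of type $\tau$ on entering the tail, multiplied by $\beta_{\tau1}$, is $n_0\lambda^c$ for type $0$ and $n_1\lambda^c\rho^c$ for type $1$. The climbs cost the left side of (7). Therefore
$$\frac{2U_1(\sigma)}\eta\le-F_c+\lambda^c\sum_u\omega(u)\Big[(1-\beta(u))L_{i(u)}(\rho^c)+\xi\bar f(u)\Big].$$
By (6) and the definition of $F_c$, this gives
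$$\frac{2U_1(\sigma)}\eta\le\lambda^c\sum_u\omega(u)\Big[\xi\bar f(u)-(1-\gamma)\delta\,\mathbf 1[i(u)\ne c]\Big].\tag{13}$$

We bound the sum using a potential $\Phi$. If $c=0$, put $\Phi=0$. If $c=(x,z,\varsigma)$, put $\Phi(u)=\varsigma\,o_u(z)$ when $u$ ends in $x$, and $\Phi(u)=0$ otherwise. Define
$$\phi(u)=\Phi(u)-\frac{\beta(u)}2\big(\Phi(u0)+\Phi(u1)\big).$$
Then $|\phi|\le2$, and telescoping gives $\sum_u\omega(u)\phi(u)=\Phi(\varnothing)=0$.

Where $i(u)=c$ we have $\bar f(u)=\phi(u)$, because $oN_*=o$ and $o_{ux}=o_uN_x$. Where $i(u)\ne c$, (9) gives $\xi\bar f(u)-(1-\gamma)\delta\le\xi\phi(u)$. So (13) yields $U_1(\sigma)\le0$. Since $Y(\sigma)\ge0$, (12) yields $U_0(\sigma)\le0$.

Wagers have mean zero, and the gates only multiply payoffs by nonnegative factors. Thus no follower policy earns more than $0$. Playing the default forever earns $0$, so it is a best response. Against it, type $0$ alone contributes $1$ to the leader's payoff, and type $1$ contributes a nonnegative amount. ∎

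### C.4 Proof of Proposition C.1(b)

Take a best response to $\pi$ that gives the leader a positive payoff. It plays the default before the tail. Let $\sigma$ be its continuation from the ladder.

*Step 1: the opening.* Neither wager is profitable, so $\tau$ is uniform. Deviating only at the first gate is unprofitable, so $U_0(\sigma)\ge0$. If $\lambda\ne1$, the second gate likewise gives $U_0(\sigma)\le0$. In all cases $\lambda U_0(\sigma)=U_0(\sigma)$. Probing and then following $\sigma$ is unprofitable, so (12) gives $Y(\sigma)\le0$.

*Step 2: type $0$ is always mild.* Under $\sigma$, ladder gains vanish. Tail gains are nonnegative against the harsh action. By (9), every term of (11) is then nonnegative, so $Y(\sigma)=0$.

By (9) and $B_i>1$ for $i\ge1$, every term of (10) is nonpositive. At a stage with $W_t>0$, it is strictly negative unless the leader is mild and the follower plays the default. Since $0\le U_0(\sigma)=\beta_{00}X(\sigma)/2$, we obtain
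$$X(\sigma)=U_0(\sigma)=0.$$
Mild play against the default has positive weight. Induction on the stage now shows that type $0$ is almost surely mild throughout the live run.

Let $o_u$ be the distribution of her action at word $u$, conditional on $\tau=0$. It is a probability vector on $\{1,\dots,D\}$ and does not depend on the follower's policy.

*Step 3: every test is unprofitable.* Fix a level $i=(x,z,\varsigma)$ and any weights $\beta(u)\in\{\beta^+,\beta^-\}$. Let $\sigma'$ play $(\mathbf 1[j>k-i],\,i)$ at ladder stage $j$, and level $i$ with weight $\beta(u)$ at word $u$.

At each stage $t$, every leader action satisfies
$$\eta g_t+(1-\beta_t)\mathbf 1[\text{mild}]+\beta_t\,\eta G_{t+1,i}\ \ge\ \eta G_{t,i}$$
against $\sigma'$. For harsh actions this is an equality, by the table of gains. For mild actions it follows from (9). Multiply by $W_t$, sum over $t$, and use (8) to obtain
$$\beta_{11}Y(\sigma')\ge\eta\lambda^i\rho^iA_i.$$

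By Step 2 and the equality case of (7),
$$\beta_{01}X(\sigma')=\eta\big(-F_i-\lambda^iB_i+\lambda^i\xi\,\varsigma\,\Theta\big),$$
where
$$\Theta=(o_\varnothing-o_\varnothing N_*)(z)+\sum_u\omega(ux)\,(o_{ux}-o_uN_x)(z).$$
Adding the two contributions gives $2U_1(\sigma')\ge\eta\lambda^i\xi\,\varsigma\,\Theta$. Optimality gives $U_1(\sigma')\le U_0(\sigma)=0$. Both signs $\varsigma$ occur, so $\Theta=0$ for all $x,z$ and all choices of weights.

*Step 4: isolating each word.* Fix $x$ and $z$. Let $E_u$ be the term of $\Theta$ indexed by $u$ when all weights are $\beta^+$. Let $\Sigma_u$ be the sum of $E_{u'}$ over all words $u'$ with prefix $u$, including $u$ itself.

Switching the weight at $u$ alone to $\beta^-$ changes $\Theta$ by $(\beta^-/\beta^+-1)\Sigma_u$. Hence every $\Sigma_u$ is zero, and so is $E_u=\Sigma_u-\Sigma_{u0}-\Sigma_{u1}$. The first term of $\Theta$ then vanishes too.

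Thus $o_\varnothing N_*=o_\varnothing$ and $o_u=o_\varnothing N_u$ for all $u$, so $o_\varnothing$ is safe. Each of its entries is twice a finite sum of products of action probabilities of $\pi$, and is therefore computable from $\pi$. ∎

### C.5 Proof of Theorem 4.2

A probabilistic automaton has a rational initial distribution $\alpha$ on $d$ states, rational stochastic matrices $P_0,P_1$, an acceptance vector $\mathbf a\in\{0,1\}^d$ and a rational cutpoint $\theta\in(0,1)$. It is *empty* if $\alpha P_u\mathbf a\le\theta$ for every word $u$. We use two known facts.

- From a Turing machine one can compute an automaton that is nonempty exactly when the machine halts. This is due to Condon and Lipton; see Rote (2024, Theorems 1 and 7).
- Emptiness is undecidable for $d=20$. This combines results of Hirvensalo and Neary; see Rote (2024, Theorem 6).

Define an injective linear map on row vectors by
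$$\mathcal E(\nu)=\tfrac12\big(\nu,\ \ \theta\,\nu\mathbf 1-\nu\mathbf a,\ \ (1-\theta)\,\nu\mathbf 1+\nu\mathbf a\big)\in\mathbb R^{d+2}.$$
For a distribution $\nu$, the entries of $\mathcal E(\nu)$ sum to one. They are nonnegative exactly when $\nu\mathbf a\le\theta$.

Choose rational $N_x$ with $\mathcal E(\nu)N_x=\mathcal E(\nu P_x)$ for all $\nu$, and let every row of $N_*$ equal $\mathcal E(\alpha)$. The only candidate for a safe vector is $\mathcal E(\alpha)$, and it is safe exactly when the automaton is empty. Proposition C.1 with $D=22$ proves part 1.

For part 2, given a program index $m$, construct automata $\mathcal A_0,\mathcal A_1$ such that $\mathcal A_j$ is nonempty exactly when program $m$ outputs $j$ on input $m$. At least one of them is empty. Apply Proposition C.1 to the block-diagonal sums of their matrices. A safe vector exists, so $v^*\ge1$. Moreover, a safe vector has positive mass in block $j$ only if $\mathcal A_j$ is empty.

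Suppose an algorithm returned a policy of positive value. By estimating the block masses of its safe vector within $1/4$, we could find a block $j(m)$ of positive mass. Then $j$ would be a total computable function such that program $m$ never outputs $j(m)$ on input $m$. This fails when $m$ is an index of $j$. ∎

## Appendix D: Hardness of Relaxed Planning

We prove Theorem 4.3 by reduction from 3SAT, using the conventions of Appendix B. Take a formula with $m$ clauses and, after padding, $n=2^{k-1}$ variables. Identify literals with $k$-bit words: the first $k-1$ bits name the variable and the last gives the sign.

**Scores.** By (3), the numbers
$$\theta=\min(\beta_{01},\beta_{11}),\qquad h_a=\beta_{a0}/\beta_{a1}-1,\qquad \delta=h_0-h_1$$
are well defined, with $\theta,\delta>0$. For a word $u=u_1\cdots u_t$, put
$$\psi(u)=\sum_{j\le t}2^jh_{u_j},\qquad \omega(u)=\prod_{j\le t}\beta_{u_j1}.$$
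Distinct words of equal length have scores $\psi$ differing by at least $\delta$.

**The game.** At stage $t\le k$, the leader chooses an input $a_t\in\{0,1\}$ together with a hidden *report* $c_t\in\{0,1\}^{t-1}$ of her earlier inputs. The follower may play the default, with input $1$, or probe, with input $0$. For $t<k$ he also has two wagers for each $u\in\{0,1\}^{t-1}$. They have input $1$ and pay an additional
$$\pm\,\mathbf 1[c_t=u]\,(2a_t-1)/\omega(u).$$

After stage $k$, a clause is drawn publicly and uniformly. At stage $k+1$, the leader chooses a report $c_{k+1}\in\{0,1\}^k$ and the follower names a literal of the clause. The game then ends.

For a function $\varphi$ on words with $\varphi(\varnothing)=0$, let $r^\varphi$ pay $\beta_t\varphi(c_ta_t)-\varphi(c_t)$ at stage $t\le k$, and $-\varphi(c_{k+1})$ at stage $k+1$. Its weighted total is
$$\sum_{t=1}^kW_{t+1}\big(\varphi(c_ta_t)-\varphi(c_{t+1})\big).\tag{14}$$

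The follower receives $r^\psi$ and his wagers. The leader receives three kinds of reward.

- She receives $Kr^{\psi^2}$, where $K=3\theta^{-2k}/((1-\gamma)\delta^2)$.
- At stage $k+1$ she receives a *prize* $1/\omega(c_{k+1})$ if $c_{k+1}$ is the named literal.
- She pays a penalty whenever the follower departs from the default at a stage $t\le k$. The penalty is $(k+1)\theta^{-k}$ times a bound on the absolute value of her remaining reward at any stage.

The first departure occurs with $W_t\ge\theta^k$, so any departure makes her payoff nonpositive.

**Satisfiable formulas.** The leader draws the variable bits independently and uniformly, takes the sign from a satisfying assignment, and reports truthfully. Then (14) vanishes whatever the follower does, and all wagers have mean zero. Every follower policy is a best response. If he plays the default and names a true literal, the leader earns $1/n$. Hence $v^*\ge1/n$.

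**Unsatisfiable formulas.** Let $\sigma$ be an ε-best response to $\pi$ that plays the default at stages $1,\dots,k$. Put
$$\psi_t=\psi(a_1\cdots a_{t-1}),\qquad e_t=\psi(c_t)-\psi_t,$$
so that $e_1=0$. Let $\varrho$ be the probability that some report is false.

The follower's total (14) is $\sum_tW_{t+1}(e_t-e_{t+1})$. Probing only at stage $j$ multiplies the terms with $t\ge j$ by $1+h_{a_j}$, and gains at most $\varepsilon$. Summing these inequalities with coefficients $2^j$ gives
$$\mathbb E\sum_{t=1}^kW_{t+1}\,\psi_{t+1}(e_t-e_{t+1})\le4n\varepsilon.\tag{15}$$

For $\varphi=\psi^2$, the bracket in (14) equals $2\psi_{t+1}(e_t-e_{t+1})+e_t^2-e_{t+1}^2$. Also,
$$\sum_{t=1}^kW_{t+1}(e_t^2-e_{t+1}^2)=-\sum_{t=2}^k(W_t-W_{t+1})e_t^2-W_{k+1}e_{k+1}^2.$$
This is nonpositive, and at most $-(1-\gamma)\theta^k\delta^2$ if some report is false. With (15), the leader's expected total from $Kr^{\psi^2}$ is at most
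$$8nK\varepsilon-3\theta^{-k}\varrho.\tag{16}$$

Let $\Pr(u)$ be the probability that her inputs begin with $u$. On truthful runs, the weighted wager on $u$ equals $\pm\mathbf 1[a_1\cdots a_{t-1}=u](2a_t-1)$. On other runs its absolute value is at most $\theta^{-k}$. Hence, for $|u|<k-1$,
$$|\Pr(u1)-\Pr(u0)|\le\kappa,\qquad\text{where }\kappa=\varepsilon+2\theta^{-k}\varrho.$$
By induction, $|\Pr(u)-2^{-|u|}|\le\kappa$ for $|u|\le k-1$. So each variable has probability at most $1/n+\kappa$.

Assign to each variable its more likely sign. This assignment falsifies some clause, and every literal of that clause has probability at most $(1/n+\kappa)/2$. The clause is drawn independently of the inputs. The expected weighted prize is therefore at most
$$\Big(\frac1n+\kappa\Big)\Big(1-\frac1{2m}\Big)+\theta^{-k}\varrho\ \le\ \frac1n-\frac1{2nm}+\varepsilon+3\theta^{-k}\varrho.$$
Add (16) and take $\varepsilon=1/(2nm(8nK+3))$. The leader earns at most $1/n-2\varepsilon$. Responses that depart from the default give her at most $0$, so $v^*_\varepsilon\le1/n-2\varepsilon$.

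Any number in $[v^*-\varepsilon,v^*_\varepsilon]$ therefore decides satisfiability. Since $\theta$ is fixed and $k=O(\log n)$, the size of the game, its rewards and $1/\varepsilon$ are polynomially bounded. Dividing all rewards and $\varepsilon$ by a common polynomial bound, and rounding $1/\varepsilon$ up, gives an instance of relaxed planning. ∎

## Appendix E: Value Iteration over Promises

**Proof of Theorem 5.1.** Let $H=\max|r_L|/(1-\gamma)$ and choose $\ell$ with $2\gamma^\ell H\le\varepsilon$. The endpoints of the intervals $I_s$ and the graphs of $T^t0$ have first-order definitions over the reals with rational coefficients, which can be written down effectively. Such formulas are decidable, and one can compute a real algebraic point in any nonempty set they define, also with algebraic parameters (Basu, Pollack, and Roy 2006).

We can thus compute $\max_u(T^\ell0)(s_0,u)$ and an algebraic maximiser. By Theorem 3.3, the maximum is within $\gamma^\ell H$ of $v^*$.

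Start from that promise. At stage $t<\ell$, compute an algebraic triple attaining $(T^{\ell-t}0)(s,u)$. At later stages, compute any algebraic action satisfying (1). The promises solve (2), so the prescribed follower policy is an exact best response. The leader earns at least $v^*-2\gamma^\ell H$. ∎

**Proof of Theorem 5.2.** Put $H=1/(1-\gamma)$ and $\eta=\varepsilon/(14H)$. Choose the least $\ell$ with $\gamma^\ell H\le\eta$. Let $\mathcal G=\eta\mathbb Z\cap[-2H,2H]$.

By the proof of Lemma 3.1, the signal matrices of each channel split into blocks. Each channel has at most $d$ blocks in total, where $d$ depends only on $\mathcal Q$. Below, $c$ ranges over the blocks that can occur at state $s$. Block $c$ has probability $q(c\mid x,b)$ and is followed by a lottery $\kappa_c$. Outcomes are the pairs $(c,s')$ with $\kappa_c(s')>0$.

*The tables.* Set $\hat V_\ell=0$ on $S\times\mathcal G$. For $t=\ell-1,\dots,0$, perform the following two steps at each state $s$. Maxima over empty sets are $-\infty$.

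First, for grid promises $w$ on the support of $\kappa_c$, let $\langle w\rangle_c$ be the sum of the numbers $\kappa_c(s')w_{s'}$, each rounded down to a multiple of $\eta/|S|$. It is within $\eta$ of the mean promise. Compute
$$K_c(\omega)=\max\Big\{\sum_{s':\,\kappa_c(s')>0}\kappa_c(s')\,\hat V_{t+1}(s',w_{s'})\ :\ \langle w\rangle_c=\omega\Big\}.$$
The usual knapsack recursion does this in polynomial time, since the partial sums take $O(|S|H/\eta)$ values.

Second, enumerate the actions $b$ and the vectors $(\omega_c)$ for which all $K_c(\omega_c)$ are finite. Put
$$\hat J(x,b')=r_F(s,x,b')+\gamma\sum_cq(c\mid x,b')\,\omega_c.$$
For each $u\in\mathcal G$, solve the linear program
$$\max_{x\in\Delta(A_L)}\ r_L(s,x,b)+\gamma\sum_cq(c\mid x,b)K_c(\omega_c)$$
subject to
$$\hat J(x,b)\ge u-3\eta,\qquad \hat J(x,b')\le u+3\eta\quad\text{for all }b'.$$
Let $\hat V_t(s,u)$ be the best value found, rounded up to a multiple of $\eta$.

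There are $O(|S|H/\eta)^d$ vectors to enumerate, and rounding keeps all bit lengths polynomial. This gives the stated running time.

*The computed value is large enough.* Take any action satisfying (1) and round $u$ and all the promises down to the grid. This moves $u$ by at most $\eta$ and leaves $\hat J$ within $2\eta$ of $J$. The rounded action is therefore feasible. By induction, $\hat V_t(s,\hat u)\ge(T^{\ell-t}0)(s,u)$, where $\hat u$ is the rounding of $u\in I_s$. Hence
$$\hat V:=\max_u\hat V_0(s_0,u)\ge v^*-\eta.$$

*The computed value is nearly achieved.* Let $\pi,\sigma$ follow the maximisers, remembering the stage and the grid promise. From stage $\ell$ they play fixed actions.

At each earlier stage, the constraints and the rounded means introduce an error of at most $4\eta$. At stage $\ell$, a promise differs from any continuation payoff by at most $3H$. By backward induction, the follower's optimal payoff exceeds the initial promise by at most
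$$4\eta H+3\gamma^\ell H\le7\eta H.$$
His payoff under $\sigma$ falls short of that promise by at most the same amount. So $\sigma$ is an ε-best response.

Similarly, $v_L(\pi,\sigma)\ge\hat V-\eta H-\gamma^\ell H\ge\hat V-2\eta H$. The number $\hat v=\hat V-2\eta H$ therefore satisfies $v^*-\varepsilon\le\hat v\le v_L(\pi,\sigma)$. ∎
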